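# Minimax calibration of finite-intensity exponential Lévy models from finitely many quotes

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G51; 62G20; 91G20.

*Key words and phrases.* European option, jump diffusion, minimax rates, irregular design, orthogonal polynomials.

**Abstract.** A finite-intensity jump diffusion with unknown volatility and a jump density of finite smoothness is to be calibrated from finitely many option quotes of one maturity. We determine the minimax risk for volatility, drift, intensity and jump density up to constant factors in the discrete observation model, with lower bounds for Gaussian errors. Suppose first that the volatility is bounded away from zero and that no strike is too far from the money. For otherwise arbitrary strikes and noise levels, the risk is then governed by one integer, computed from the orthogonal polynomials of the design. For equidistant log-strikes covering a sufficiently large interval, with a common noise level, we also allow vanishing volatility and give the risk explicitly in terms of mesh, range and noise. The upper bounds imply the logarithmic rates of Belomestny and Reiß for unknown volatility. Under their design assumptions they are faster whenever the noise is smaller than every power of the mesh, and polynomial for exact prices.

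## 1 Introduction

Option prices are the natural source of information on the risk neutral jumps of an asset. In an exponential Lévy model

$$S_t=Se^{rt+X_t},\qquad t\geqslant0,\tag{1.1}$$

the unknown is the characteristic triplet of the Lévy process $X$. Cont and Tankov (2004) calibrate it nonparametrically by least squares with an entropy penalty.

The minimax theory is due to Belomestny and Reiß (2005), who invert the pricing formula of Carr and Madan (1999). They consider log-strikes with mesh $\Delta$ covering $[-A,A]$, where $e^{-A}\lesssim\Delta^2$, and noise levels at most $\delta$. For a jump density of smoothness $s$ and unknown volatility, their Theorems 4.2–4.4 give the rates

$$(\log\varepsilon^{-1})^{-(s+k)/2},\qquad\varepsilon=\Delta^{3/2}+\Delta^{1/2}\delta,\tag{1.2}$$

with $k=0,1,2,3$ for the jump density, the intensity, the drift and the squared volatility. Their Theorem 4.5 is a lower bound of this order in a white noise model of level $\varepsilon$. It leaves open whether discretisation is really as harmful as noise, how many quotes are needed, and how the risk depends on an irregular design.

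We answer these questions by matching upper and lower bounds in the discrete model. To any strikes and noise levels we attach an *effective number of quotes* $M$. Under Gaussian errors no estimator is better than $M^{-(s+k)/2}$. This rate is attained if the volatility is bounded away from zero and the log-strikes are at most a small multiple of $\sqrt M$ in modulus.

For equidistant designs with $A$ above a fixed constant and a common noise level, we treat the whole class of Belomestny and Reiß. The quantity $\log\varepsilon^{-1}$ in (1.2) has to be replaced by

$$U^2=\min\Big\{\frac1{\Delta^2},\ \frac A\Delta,\ \frac{L}{\log(e+L/A^2)}\Big\},\qquad L=\log\Big(e+\frac1{\Delta\delta^2}\Big).\tag{1.3}$$

Two further terms, both sharp, arise from volatilities near zero. The separate case in which the volatility is known to vanish is not considered here.

Later work has extended the spectral method in other directions. Trabs (2014) treats self-decomposable models, with the same noise level $\varepsilon$. Söhl (2014) and Söhl and Trabs (2014) construct confidence sets, and Trabs (2015) estimates quantiles of the jump measure adaptively. The theory for option data in these three papers rests on the white noise model. Qin and Todorov (2019) let the maturity and the mesh tend to zero together. We know of no earlier determination of the joint dependence of the risk on design and noise at a fixed maturity. Our use of least squares polynomials is related to the stable extrapolation of analytic functions studied by Demanet and Townsend (2019) and Batenkov, Demanet, and Mhaskar (2019).

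Section 2 describes the model and Section 3 the estimators. The results are stated and discussed in Section 4, and Section 5 concludes. Sections 6 and 7 prove the upper and lower bounds. Two auxiliary statements are proved in the Appendix.

## 2 The model

### 2.1 Lévy triplets and option prices

Fix a maturity $T>0$. Under the pricing measure let

$$\mathbb E[e^{iuX_T}]=\exp\Big(T\Big(-\frac{\sigma^2u^2}2+i\gamma u+\int(e^{iux}-1)\nu(x)\,dx\Big)\Big),$$

with $\nu\geqslant0$ and $\lambda=\int\nu<\infty$. Put $\mu(x)=e^x\nu(x)$. The martingale condition reads $\sigma^2/2+\gamma=\lambda-\|\mu\|_1$, where $\|\cdot\|_p$ is the norm of $L^p(\mathbb R)$.

Fix an integer $s\geqslant1$, bounds $0\leqslant\sigma_{min}<\sigma_{max}$, and $R>\max(e^{T\sigma_{min}^2},\sigma_{min}^2/2)$. Let $\mathcal G$ be the set of triplets $\mathcal T=(\sigma^2,\gamma,\mu)$ that satisfy the martingale condition and

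$$\sigma\in[\sigma_{min},\sigma_{max}],\qquad|\gamma|,\ \lambda,\ \mathbb E[e^{2X_T}],\ \max_{0\leqslant k\leqslant s}\|\mu^{(k)}\|_2,\ \|\mu^{(s)}\|_\infty\leqslant R.$$

For $\sigma_{min}=0$ this is the class $\mathcal G_s(R,\sigma_{max})$ of Belomestny and Reiß. The constants implied by $\lesssim$, $\gtrsim$ and $\sim$ depend only on $T,s,R,\sigma_{min},\sigma_{max}$.

We write $\mathcal Ff(u)=\int e^{iux}f(x)\,dx$. The Dirac measure at $a$ is $\mathsf D_a$, and $\phi_v$ is the density of the normal law $\mathcal N(0,v)$. Put

$$\kappa(x)=(1-e^x)^+,\qquad\mathcal Lf=f''-f',\qquad P_vf=\mathcal N(v/2,v)*f.$$

Then $\mathcal L\kappa=\mathsf D_0$ and $\partial_vP_v=\frac12\mathcal LP_v$. To a triplet we attach

$$v=T\sigma^2,\quad a=T\Big(\gamma+\frac{\sigma^2}2\Big),\quad m=a+\frac v2,\quad p=e^{-T\|\mu\|_1},\quad h=\sum_{k\geqslant1}\frac{T^k\mu^{*k}}{k!}.$$

In these terms

$$T\sigma^2=v,\qquad T\gamma=a-v/2,\qquad T\lambda=a-\log p.\tag{2.1}$$

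Comparing Fourier transforms shows that the probability measure $Q(dx)=e^x\,\mathbb P(X_T\in dx)$ equals

$$Q=P_vJ,\qquad J=p\,\mathsf D_a*(\mathsf D_0+h).\tag{2.2}$$

The call with strike $Se^{rT+x}$ has normalised price $\mathbb E[(e^{X_T}-e^x)^+]=\kappa*Q(x)$. By put-call parity, the out-of-the-money price is $\mathcal O=\kappa*Q-\kappa$. The identity $\mathcal L(\kappa*Q)=Q$ is the formula of Breeden and Litzenberger (1978).

The following facts are proved in the Appendix. Throughout, $\alpha=(2s+1)/(2s+2)$ and $A_0=T(R+\sigma_{max}^2)+2$.

**Proposition 2.1.** *The following hold uniformly over $\mathcal G$.*

*(a) The function $\kappa*Q$ is 1-Lipschitz, and the measure $\kappa''$ has total variation 2.*

*(b) We have $p\sim1$, $|a|,|m|\leqslant A_0-2$, and*
$$\int e^{|x|}|h(x)|\,dx+\max_{k\leqslant s}\big(\|h^{(k)}\|_2+\|h^{(k)}\|_\infty\big)\lesssim1.$$

*(c) Any two triplets satisfy $\|\mu_1-\mu_0\|_2\sim\|h_1-h_0\|_2$.*

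*(d) If $\int e^{|x|}|f|+\|f^{(s)}\|_\infty\lesssim1$, then $\|f\mathbf 1_{\{|x|>B\}}\|_2\lesssim e^{-\alpha B}$ for all $B\geqslant0$.*

### 2.2 The observations

At log-strikes $x_1<\dots<x_N$, called strikes for short, we observe

$$O_j=\mathcal O(x_j)+\delta_j\varepsilon_j,\qquad j=1,\dots,N,\tag{2.3}$$

with known levels $\delta_j\geqslant0$. The errors $\varepsilon_j$ are centred and uncorrelated, with variance at most one.

## 3 The estimation procedure

### 3.1 The effective number of quotes

Suppose that all $\delta_j$ are positive. For $0\leqslant n\leqslant N$, let $\pi_n$ minimise $\sum_j\pi(x_j)^2/\delta_j^2$ among monic polynomials $\pi$ of degree $n$, and denote the minimum by $\tau_n^2$. The $\pi_n$ are the orthogonal polynomials of the design. Their zeros are real and lie in $[x_1,x_N]$. We define

$$M=\min\{n\geqslant1:\ \tau_n^2\leqslant n^n\}.\tag{3.1}$$

Since $\tau_N=0$, we have $M\leqslant N$. Adding a quote or lowering a noise level cannot decrease $M$.

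### 3.2 The estimators

We identify a function with its vector of values at the strikes. Fix a sequence in $\mathcal G$ whose price vectors are dense among all price vectors of $\mathcal G$. Given a seminorm $\|\cdot\|_*$ on $\mathbb R^N$, let $\hat{\mathcal T}$ be the first element of the sequence whose distance to the data exceeds the infimum by at most one. This estimator is measurable, and its price function satisfies

$$\|\hat{\mathcal O}-\mathcal O\|_*\leqslant2\|(\delta_j\varepsilon_j)_j\|_*+1.\tag{3.2}$$

We use two seminorms.

(a) *Arbitrary designs.* Let $n=4\lfloor M/4\rfloor$. Let $\Pi y$ be the least squares polynomial of degree less than $n$ for data $y$ and weights $\delta_j^{-2}$. Put $\|y\|_*^2=\sum_j(\Pi y)(x_j)^2/\delta_j^2$.

(b) *Grids.* Given $\Delta,A,\delta$, define $U$ by (1.3), omitting the third term if $\delta=0$. Put

$$A_*=\min(A,U),\qquad L_*=\tfrac12U^2\log(e+U^2/A_*^2),\qquad b_*=e^{-L_*/4}.$$

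Divide $[-A_*,A_*]$ into cells of equal length between $b_*$ and $2b_*$. In each cell that contains a strike, take the mean of the corresponding $y_j$. Let $\|y\|_*$ be the largest modulus of these means, divided by $b_*$.

## 4 Risk bounds

### 4.1 Mathematical results

For $q\in\{\sigma^2,\gamma,\lambda,\mu\}$ put

$$\mathcal R(\hat q)=\sup_{\mathcal T\in\mathcal G}\mathbb E_{\mathcal T}\big[\|\hat q-q\|^2\big]^{1/2},\qquad k_{\sigma^2}=3,\quad k_\gamma=2,\quad k_\lambda=1,\quad k_\mu=0.$$

Here $\|\cdot\|$ is the $L^2$-norm for $\mu$ and the modulus otherwise.

**Theorem 4.1.** *Let $\sigma_{min}>0$. There is $c_*>0$, depending only on $T$ and the class, with the following property. For all strikes and positive noise levels with $\max_j|x_j|\leqslant c_*\sqrt M$, estimator (a) satisfies*

$$\mathcal R(\hat q)\lesssim M^{-(s+k_q)/2},\qquad q\in\{\sigma^2,\gamma,\lambda,\mu\}.$$

For $\Delta\in(0,1]$, $A\geqslant A_0$ and $\delta\geqslant0$, put $\zeta=\Delta^2/\log(e/\Delta)$ and define rates $\psi_q$ by the following table.

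| | $\sigma^2$ | $\gamma$ | $\lambda$ | $\mu$ |
|---|---|---|---|---|
| $\sigma_{min}>0$ | $U^{-s-3}$ | $U^{-s-2}$ | $U^{-s-1}$ | $U^{-s}$ |
| $\sigma_{min}=0$ | $U^{-s-3}+\zeta$ | $U^{-s-2}+\zeta$ | $U^{-s-1}$ | $U^{-s}+\zeta+e^{-\alpha A}$ |

**Theorem 4.2.** *Let $\Delta\in(0,1]$, $A\geqslant A_0$ and $\delta\geqslant0$. Assume $x_1\leqslant-A$, $x_N\geqslant A$, $x_j-x_{j-1}\leqslant\Delta$ and $\delta_j\leqslant\delta$ for all $j$. Then estimator (b) satisfies $\mathcal R(\hat q)\lesssim\psi_q$ for all four quantities $q$.*

**Theorem 4.3.** *Let the $\varepsilon_j$ be independent and standard normal, and let $\hat q$ be any estimator of $q\in\{\sigma^2,\gamma,\lambda,\mu\}$.*

*(a) For all strikes and positive noise levels, $\mathcal R(\hat q)\gtrsim M^{-(s+k_q)/2}$.*

*(b) Let $\Delta\in(0,1]$, $A\geqslant A_0$ and $\delta\geqslant0$. If $|x_j|\leqslant A$, $x_j-x_{j-1}\geqslant\Delta$ and $\delta_j\geqslant\delta$ for all $j$, then $\mathcal R(\hat q)\gtrsim\psi_q$.*

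In particular, $\psi_q$ is the minimax rate for the equidistant grid of $[-A,A]$ with mesh $\Delta$ and Gaussian noise of level $\delta$. No relation between $\Delta$, $A$ and $\delta$ is required.

**Corollary 4.4.** *Let $\sigma_{min}>0$. From $N$ exact prices at any distinct strikes in $[-c_*\sqrt N,c_*\sqrt N]$, the smallest worst-case error for $q$ is of order $N^{-(s+k_q)/2}$. No choice of $N$ strikes on the real line gives a smaller order.*

### 4.2 Discussion

Let $\varepsilon\to0$ and $e^{-A}\lesssim\Delta^2$, as in Belomestny and Reiß (2005). The third term of (1.3) increases with $L$, so that

$$U^2\gtrsim\min(\Delta^{-1},L,A^2)\gtrsim\log\varepsilon^{-1}.$$

The terms $\zeta$ and $e^{-\alpha A}$ are bounded by powers of $\varepsilon$. Thus Theorem 4.2 implies the rates (1.2). It does so without fourth moments and without their condition $\Delta\sum_j\delta_j^2\lesssim\max_j\delta_j^2$.

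If $\log\delta^{-1}/\log\Delta^{-1}\to\infty$, the same inequality gives $U^2/\log\varepsilon^{-1}\to\infty$. The rates (1.2) are then not optimal in the model (2.3). For exact prices and $A=2\log\Delta^{-1}$, for example, the minimax rate for $\lambda$ is $(\Delta/\log\Delta^{-1})^{(s+1)/2}$, whereas (1.2) gives $(\log\Delta^{-1})^{-(s+1)/2}$.

The results also show how many quotes are needed. For $\sigma_{min}>0$, the choice $A=\Delta^{-1}=(\log\delta^{-1})^{1/2}$ attains the rate $(\log\delta^{-1})^{-(s+k_q)/2}$ with $N\sim\log\delta^{-1}$ quotes. A smaller order of $N$ cannot suffice, because $M\leqslant N$. The bound (1.2) reaches this rate only when $N$ is at least a power of $\delta^{-1}$.

Theorem 4.1 takes account of each individual noise level. For instance, $n$ sufficiently precise quotes give $M\geqslant n$, however noisy the others are. For strikes in a fixed interval, its restriction on the design holds as soon as $M$ is large.

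The extra terms for $\sigma_{min}=0$ have simple causes. Without diffusion the call price has a kink at $a$. A variance of order $\zeta$ rounds this kink off, and the change can be hidden between two strikes. Similarly, without diffusion the shape of the jump density beyond the quoted range can be invisible.

## 5 Conclusion

With unknown volatility, noise and discretisation limit calibration in different ways. Resolving the frequency $U$ requires noise that is exponentially small in $U^2$, but only about $U^2$ quotes if the volatility is bounded below.

Our estimators establish these limits, but they use knowledge of the class, and we do not claim that they are fast to compute. We have also not tracked the dependence of the constants on $\sigma_{max}$. For irregular designs with very distant strikes, or with $\sigma_{min}=0$, our upper and lower bounds need not match.

## 6 Proof of the upper bounds

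Here and in Section 7, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

Consider two triplets in $\mathcal G$, labelled so that $v_0\leqslant v_1$, and put $F=\mathcal O_1-\mathcal O_0$. By (2.2),

$$F=\kappa*\mathcal N(0,v_0)*H,\qquad H=H^\circ+g,$$

where

$$H^\circ=p_1\mathcal N(m_1,v_1-v_0)-p_0\mathsf D_{m_0},\qquad g=p_1\mathcal N(m_1,v_1-v_0)*h_1-p_0\mathsf D_{m_0}*h_0.$$

The function $g$ obeys the bounds stated for $h$ in Proposition 2.1(b). We also have $g=p_0\mathsf D_{m_0}*(h_1-h_0)+H^\circ*h_1$. Plancherel's identity and Proposition 2.1(c) therefore give

$$\|\mu_1-\mu_0\|_2\lesssim\|g\|_2+|p_1-p_0|+|m_1-m_0|+(v_1-v_0)^{\min(1,s/2)}.\tag{6.1}$$

We prove two deterministic stability estimates and then apply them to the true and the estimated triplet.

### 6.1 Stability when the diffusion is visible

As in Belomestny and Reiß (2005), we separate $H^\circ$ from $g$ by spectral weights that vanish at the origin. The following lemma, proved in the Appendix, provides them.

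**Lemma 6.1.** *There are finitely many $w_l\in C_c^\infty((\frac1{16},\frac18))$ such that*

$$\max_l\Big|\int w_l(t)\big(p_1e^{imt-vt^2/2}-p_0\big)dt\Big|\gtrsim|p_1-p_0|+\min(1,|m|)+\min(1,v)$$

*for all $m\in\mathbb R$, all $v\geqslant0$ and all values $p_0,p_1$ occurring in $\mathcal G$.*

**Proposition 6.2.** *There is $\rho_0\in(0,1)$ with the following property. Let $0<\rho\leqslant\rho_0$, $B\geqslant A_0$ and $v_0>0$, and let $n\geqslant4(s+1)$ be a multiple of 4. Put $V=\sqrt{n/v_0}$ and $\ell=\rho n/V$.*

*Suppose that for every $|x|\leqslant B$ there is a convex combination $\Pi_x$ of Lagrange interpolants of $F$, each based on $n$ distinct points of $[x-\ell,x+\ell]$, such that*

$$|\Pi_x^{(k)}(x)|\leqslant e^{-n/2}V^{k-s-3},\qquad0\leqslant k\leqslant n/2.\tag{6.2}$$

*Then*

$$|p_1-p_0|+V|m_1-m_0|+V^2(v_1-v_0)\lesssim V^{-s-1},\qquad\|\mu_1-\mu_0\|_2\lesssim V^{-s}+e^{-\alpha B}.$$

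*Proof.* The claim is trivial for bounded $V$, so let $V$ be large. By decreasing $B$ we may assume $B\leqslant V$. No implied constant below depends on $n$ or $\rho$. Put

$$d=|p_1-p_0|+\min(1,V|m_1-m_0|)+\min(1,V^2(v_1-v_0)),$$

so that $|\mathcal FH^\circ(u)|\leqslant2d(1+u^2/V^2)$.

*Step 1: derivatives of $F$.* For $k\leqslant n-1$ we have

$$\|\phi_{v_0}^{(k)}\|_1\leqslant\sqrt{k!}\,v_0^{-k/2}\leqslant V^k,\qquad|u|^ke^{-v_0u^2/2}\leqslant V^ke^{-u^2/(2V^2)}.$$

The first bound follows from the $L^2$-norm of the Hermite polynomials, and the second from $|t|e^{-t^2/2}\leqslant1$.

In $F^{(l)}=\kappa''*\phi_{v_0}^{(l-2)}*H$, use the second bound for $H^\circ$. For $g$ use the first, after moving $s$ derivatives onto $g$. This gives

$$\|F^{(n)}\|_\infty\lesssim V^{n-2}(V^{-s}+Vd),\qquad\|F^{(l)}\|_2\lesssim V^{l-2}(V^{-s}+V^{1/2}d)\quad(l=n,n+1).\tag{6.3}$$

Let $F^*(x)=\sup_{|y-x|\leqslant\ell}|F^{(n)}(y)|$. By Rolle's theorem, the $k$-th derivative of each interpolation error has $n-k$ zeros in $[x-\ell,x+\ell]$. Its modulus at $x$ is therefore at most $\ell^{n-k}F^*(x)/(n-k)!$. If $2e\rho\leqslant1$, it follows that

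$$|F^{(k)}(x)|\leqslant(2e\rho)^{n/2}V^{k-n}F^*(x)+e^{-n/2}V^{k-s-3},\qquad|x|\leqslant B,\ k\leqslant n/2.\tag{6.4}$$

*Step 2: local deconvolution.* Define $K$ by

$$\mathcal FK(u)=e^{-z}\sum_{j<n/4}\frac{z^j}{j!},\qquad z=\frac{v_0u^2}2=\frac{nu^2}{2V^2}.$$

This is a Gaussian-based kernel in the sense of Wand and Schucany (1990). It satisfies

$$K*H=\sum_{j<n/4}\frac{(-v_0/2)^j}{j!}(\mathcal LF)^{(2j)}.$$

Since $\sum_j(v_0V^2/2)^j/j!=e^{n/2}$, estimate (6.4) yields

$$|K*H(x)|\leqslant2(2e^2\rho)^{n/2}V^{2-n}F^*(x)+2V^{-s-1},\qquad|x|\leqslant B.\tag{6.5}$$

We require $2e^2\rho_0\leqslant\frac12$.

For real $u$ we have $0\leqslant\mathcal FK\leqslant\min(1,2^{n/4}e^{-z/2})$ and $1-\mathcal FK\leqslant z^{n/4}/(n/4)!$. Hence

$$\mathcal FK(u)\leqslant2e^{-u^2/V^2},\qquad0\leqslant1-\mathcal FK(u)\lesssim|u/V|^s.\tag{6.6}$$

For complex $|u|\leqslant V/4$ we have $|z|\leqslant n/32$, and so

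$$|1-\mathcal FK(u)|\leqslant e^{2|z|}|z|^{n/4}/(n/4)!\leqslant(e^{5/4}/8)^{n/4}\leqslant\tfrac12.\tag{6.7}$$

*Step 3: the parameters.* For a weight $w$ from Lemma 6.1 put

$$I(f)=\int w(t)e^{-itVm_0}\mathcal Ff(Vt)\,dt=\int\mathcal Fw(V(x-m_0))\,f(dx).$$

Since $\mathcal F(w(t)/t^s)$ is integrable, $s$ integrations by parts give $|I(g)|\lesssim V^{-s-1}$.

Let $\tilde w(t)=w(t)/\mathcal FK(Vt)$. By (6.7) and Cauchy's estimates, each derivative of $\tilde w$ is bounded uniformly in $n$. Thus $|\mathcal F\tilde w(y)|\lesssim(1+|y|)^{-s-3}$. Moreover,

$$I(H)=\int\mathcal F\tilde w(V(x-m_0))\,K*H(x)\,dx.$$

On $[-B,B]$ we use (6.5) and (6.3). Outside this interval we have $|x-m_0|\geqslant1$, and $\|K*H\|_\infty\lesssim V$ by (6.6). We obtain $|I(H)|\lesssim\rho d+V^{-s-1}$.

Lemma 6.1, applied to $I(H^\circ)=I(H)-I(g)$, now gives $d\lesssim\rho d+V^{-s-1}$. For small $\rho_0$ we conclude $d\lesssim V^{-s-1}$. As $V$ is large, this is the first assertion.

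*Step 4: the jump density.* Sobolev's inequality on intervals of length $2\ell$ and (6.3) give

$$\|F^*\|_2\lesssim\|F^{(n)}\|_2+\ell\|F^{(n+1)}\|_2\lesssim nV^{n-2-s}.$$

By (6.5) and $B\leqslant V$, the $L^2$-norm of $K*H$ on $[-B,B]$ is $\lesssim V^{-s}$. By (6.6), we have $\|g-K*g\|_2\lesssim V^{-s}$ and $\|K*H^\circ\|_2\lesssim V^{1/2}d$. On $[-B,B]$ write

$$g=(g-K*g)+K*H-K*H^\circ,$$

and outside use Proposition 2.1(d). This gives $\|g\|_2\lesssim V^{-s}+e^{-\alpha B}$, and (6.1) completes the proof. □

### 6.2 Stability when the diffusion is small

**Proposition 6.3.** *Let the strikes be as in Theorem 4.2, and let $U$ be any number with $A\leqslant U\leqslant1/\Delta$. Suppose that $v_0\lesssim U^{-2}$ and that $|F(x_j)|\leqslant\eta:=5e^{-U^2/16}$ whenever $|x_j|\leqslant A$. Then*

$$|p_1-p_0|+U|a_1-a_0|\lesssim U^{-s-1},\qquad v_1-v_0\lesssim U^{-s-3}+\zeta,\qquad\|g\|_2\lesssim U^{-s}+e^{-\alpha A}.$$

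*Proof.* We may take $U$ large. Put $t_0=\max(\Delta,\sqrt{v_0},U^{-s-3})$. Then $t_0\lesssim1/U$ and $\sqrt A\,\eta\leqslant t_0^{s+2}$.

*Step 1: localisation.* By Lipschitz continuity, $|F|\lesssim t_0$ on $[-A,A]$. Let $\chi_b(x)=\chi((x-m_0)/b)$ with $b\leqslant1$. Since $\mathcal LF=Q_1-Q_0$,

$$\Big|\int\chi_b\,d(Q_1-Q_0)\Big|=\Big|\int F\,(\chi_b''+\chi_b')\Big|\lesssim t_0/b.$$

Take for $b$ a large constant multiple of $t_0$. Then $\int\chi_b\,dQ_0\geqslant p_0/2$, and hence $\int\chi_b\,dQ_1\geqslant p_0/4$. The part of $Q_1$ that involves $h_1$ contributes $O(b)$.

Thus $\mathcal N(m_1,v_1)$ gives mass $\gtrsim1$ to $[m_0-b,m_0+b]$. This forces $\sqrt{v_1}+|m_1-m_0|\lesssim t_0$. Consequently

$$t:=\max(t_0,\sqrt{v_1},|a_1-a_0|)\sim t_0.$$

*Step 2: the parameters $p$ and $a$.* Write $y=x-a_0$ and decompose $F=G+P_{v_1}Z+W$, where

$$G=\kappa*\mathcal N(0,v_0)*g,\qquad Z=p_1\kappa(\cdot-a_1)-p_0\kappa(\cdot-a_0),$$

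$$W(x)=p_0(P_{v_1}-P_{v_0})\kappa(y)=\frac{p_0}2\int_{v_0}^{v_1}\phi_v(y)e^{y/2-v/8}\,dv.$$

The derivative $G^{(s+2)}$ is bounded in $L^2$ and in $L^\infty$. The function $Z$ vanishes for $y\geqslant t$. For $y\leqslant-t$ it equals

$$Z_-(x)=(p_1-p_0)(1-e^y)+p_1(1-e^{a_0-a_1})e^y.$$

Note that $\mathcal LZ_-=0$ and $P_{v_1}Z_-=Z_-$.

Let $x_*=a_0+y_*$ be a strike nearest to $a_0$, and put

$$d_0=t|p_1-p_0|+|a_1-a_0|,\qquad d=d_0+W(x_*).$$

On the whole line we have $|Z|\lesssim d_0e^{-y/t}$ and $|Z-Z_-|\lesssim d_0e^{2y/t}$. Since $v_1\leqslant t^2$, both bounds persist when $P_{v_1}$ is applied. At every strike we also have

$$W(x)\leqslant W(x_*)\exp\big(|y|-(y^2-y_*^2)/(2t^2)\big).$$

Hence, at every strike in $[-A,A]$,

$$|G+Z_-\mathbf 1_{\{y<0\}}|\lesssim\eta+de^{-|y|/t}.\tag{6.8}$$

Let $\Gamma\geqslant10(s+2)$ be a constant, let $U$ be so large that $2\Gamma t\leqslant1$, and put $E=(\Gamma t)^{s+2}+de^{-\Gamma}$. The implied constants in the next three estimates do not depend on $\Gamma$.

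- On $|y|\leqslant2\Gamma t$, the function $G$ differs by $O(E)$ from its Taylor polynomial of degree $s+1$. The interval $\Gamma t\leqslant y\leqslant2\Gamma t$ contains $s+2$ strikes at mutual distances $\gtrsim\Gamma t$. By (6.8) the polynomial is $O(E)$ at these strikes. Lagrange's formula then gives $|G|\lesssim E$ on all of $|y|\leqslant2\Gamma t$.
- By (6.8) again, $|Z_-|\lesssim E$ at two strikes in $-2\Gamma t\leqslant y\leqslant-\Gamma t$ at distance $\gtrsim\Gamma t$. Comparing the two values of $e^{-y}Z_-$ gives $\Gamma t|p_1-p_0|\lesssim E$, and then $|a_1-a_0|\lesssim E$.
- Evaluating $W=F-G-P_{v_1}Z$ at $x_*$ gives $W(x_*)\lesssim E$.

Thus $d\lesssim(\Gamma t)^{s+2}+de^{-\Gamma}$. Fixing $\Gamma$ large, we obtain $d\lesssim t^{s+2}$. This proves the first assertion.

*Step 3: the variance.* From $|y_*|\leqslant\Delta$ and $v_1\leqslant t^2$ we get

$$\int_{v_0}^{v_1}e^{-\Delta^2/(2v)}\,dv\lesssim tW(x_*)\lesssim t^{s+3}.$$

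If $t_0=\sqrt{v_0}$, the integrand is at least $e^{-1/2}$, so $v_1-v_0\lesssim U^{-s-3}$. If $t_0=U^{-s-3}$, the same follows from $v_1\leqslant t^2$. If $t_0=\Delta$, the integrand is at least $(\Delta/e)^{1/2}$ for $v\geqslant\zeta$. In that case $v_1-v_0\lesssim\zeta+\Delta^{s+5/2}\lesssim\zeta$.

*Step 4: the function $g$.* Put $f=G$ on $[a_0,A]$ and $f=G+Z_-$ on $[-A,a_0)$. On each of these two intervals, $\mathcal Lf=\mathcal N(0,v_0)*g$ and $f^{(s+2)}$ is bounded in $L^2$.

Divide both intervals into pieces $I$ of length $\sim t$, each containing $s+2$ strikes at mutual distances at least $t$. Taylor's and Lagrange's formulas give

$$\|\mathcal Lf\|_{L^2(I)}\lesssim t^s\|f^{(s+2)}\|_{L^2(I)}+t^{-3/2}\max_{x_j\in I}|f(x_j)|.$$

By (6.8), the squares sum to $O(t^{2s}+t^{-4}A\eta^2+t^{-3}d^2)=O(t^{2s})$. With Proposition 2.1(d) we get

$$\|\mathcal N(0,v_0)*g\|_2\lesssim U^{-s}+e^{-\alpha A}.$$

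Finally, $e^{-v_0u^2/2}\gtrsim1$ for $|u|\leqslant U$, while the frequencies $|u|>U$ contribute $O(U^{-s})$ to $\|g\|_2$. □

### 6.3 Proof of Theorem 4.1

All losses are bounded on $\mathcal G$, so we may take $M$ large. The map $\Pi$ is an orthogonal projection of rank $n$ for the weighted scalar product. Hence $\mathbb E\|(\delta_j\varepsilon_j)_j\|_*^2\leqslant n$.

Let $F$ be the price difference of the true and the estimated triplet, labelled as above. By (3.2), we have $\|F\|_*\leqslant e^n$ outside an event of probability $O(ne^{-2n})$. That event contributes negligibly to the risk.

We apply Proposition 6.2 with $B=\ell/2$ and $\Pi_x=\Pi F$. Put $c_*=\rho\sqrt T\sigma_{min}/4$, with $\rho$ chosen below. Since $\ell=\rho\sqrt{nv_0}$, all strikes then lie in $[-\ell/2,\ell/2]$.

We use an identity of Jacobi, which follows from Cramer's rule and the Cauchy–Binet formula; see Ben-Tal and Teboulle (1990). It states that $\Pi F$ is the average of the Lagrange interpolants of $F$ on all sets $\mathcal S$ of $n$ strikes, with weights proportional to

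$$\prod_{j\in\mathcal S}\delta_j^{-2}\prod_{i,j\in\mathcal S,\ i<j}(x_i-x_j)^2.$$

So only (6.2) remains to be checked.

Multiplying $\pi_l$ by $x$ shows that $\tau_{l+1}\leqslant\ell\tau_l$. The location of the zeros gives $|\pi_l^{(k)}(x)|\leqslant n^k\ell^{l-k}$ for $|x|\leqslant B$ and $l<n$. By (3.1), $\tau_{n-1}^2>(n-1)^{n-1}$. Expanding $\Pi F$ in the orthonormal basis $(\pi_l/\tau_l)_{l<n}$, we find

$$|(\Pi F)^{(k)}(x)|\leqslant ne^n\Big(\frac n\ell\Big)^k\frac{\ell^{n-1}}{\tau_{n-1}}\leqslant ne^n\Big(\frac V\rho\Big)^k(2\rho\sqrt{v_0})^{n-1}\leqslant(C\rho^{1/4})^nV^k$$

for $k\leqslant n/2$, where $C$ depends only on $T\sigma_{max}^2$.

Fix $\rho\leqslant\rho_0$ with $C\rho^{1/4}\leqslant e^{-1}$. Because $\sigma_{min}>0$, we have $V\sim B\sim\sqrt M$. Hence (6.2) holds for large $M$. Proposition 6.2 and (2.1) give the theorem. □

### 6.4 Proof of Theorem 4.2

Again we may take $U$ large. The definition of $U$ implies

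$$\Delta\leqslant\Delta_*:=A_*/U^2\leqslant1/U,\qquad U^2/2\leqslant L_*\leqslant L,\qquad\Delta\delta^2\leqslant2e^{-L_*}.$$

There are at most $2A_*/b_*$ cells, and each non-empty cell contains at least $b_*/(2\Delta)$ strikes. Therefore

$$\mathbb E\|(\delta_j\varepsilon_j)_j\|_*^2\leqslant4A_*\Delta\delta^2b_*^{-4}\leqslant8U.$$

By (3.2), we have $\|F\|_*\leqslant b_*^{-1/2}$ outside a negligible event of probability $O(Ub_*)$. Since $F$ is 2-Lipschitz, this gives

$$|F(x_j)|\leqslant5e^{-L_*/8}\qquad\text{for }|x_j|\leqslant A_*.\tag{6.9}$$

Let $\rho=\rho_0$, let $c\leqslant\rho/4$ be a small constant, and put $n=4\lfloor c^2U^2v_0/4\rfloor$.

*Case $n\geqslant4(s+1)$.* Here $cU/2\leqslant V\leqslant cU$. Select strikes across $[-A_*,A_*]$ with consecutive distances in $[\Delta_*,2\Delta_*]$. There are at least $U^2-1\geqslant n$ of them.

For $|x|\leqslant B:=A_*+\ell/2$, some $n$ consecutive selected strikes lie within distance $\ell/2+2n\Delta_*\leqslant\ell$ of $x$. Let $\Pi_x$ interpolate $F$ at these strikes. Lagrange's formula and (6.9) give, for $k\leqslant n/2$,

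$$|\Pi_x^{(k)}(x)|\leqslant5e^{-L_*/8}\Big(\frac n\ell\Big)^k\frac{(2\ell/\Delta_*)^{n-1}}{(n-1)!}\leqslant5e^{-L_*/8}V^k\Big(\frac{8eU}{cA_*}\Big)^n.$$

Since $n\leqslant c^2T\sigma_{max}^2U^2$, we can fix $c$ so small that

$$e^{n/2}\Big(\frac{8eU}{cA_*}\Big)^n\leqslant e^{L_*/16}.$$

Then (6.2) holds for large $U$. Proposition 6.2 gives errors of order $U^{-s-k_q}$, with the additional term $e^{-\alpha B}\lesssim e^{-\alpha A}+U^{-s}$ for $\mu$. If $\sigma_{min}>0$, this case always occurs for large $U$. Moreover $B\gtrsim U$ then, so the additional term is negligible.

*Case $n<4(s+1)$.* Here $v_0\lesssim U^{-2}$, and Proposition 6.3 applies with $A_*$ in place of $A$. By (2.1) and (6.1), it gives the second row of the table. For $s=1$ we use $\sqrt\zeta\leqslant\Delta\leqslant1/U$ in (6.1). □

## 7 Proof of the lower bounds

We use Le Cam's two-point method (Tsybakov 2009, Theorem 2.2). Let $F=\mathcal O_1-\mathcal O_0$ be the price difference of two triplets in $\mathcal G$. If the Kullback–Leibler divergence $\frac12\sum_jF(x_j)^2/\delta_j^2$ is $\lesssim1$, then every estimator has $\mathcal R(\hat q)\gtrsim\|q_1-q_0\|$. The same conclusion holds for any noise levels if $F$ vanishes at all strikes.

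To obtain exact equality of prices, we perturb the measure $J$ in (2.2), on which prices depend linearly.

### 7.1 Admissible perturbations

Fix $\bar v\in(T\sigma_{min}^2,T\sigma_{max}^2)$ with $e^{\bar v}<R$ and $\bar v<2TR$. Put

$$\omega(x)=\frac1{(1+x^2)\cosh x},\qquad\|f\|_\omega=\max_{k\leqslant s}\|f^{(k)}/\omega\|_\infty.$$

Every derivative of $\omega$ is $O(\omega)$. Also $\omega*\omega\lesssim\omega$ and $\int e^{|x|}\omega<\infty$.

Call a measure $J$ *normalised* if $\int dJ=\int e^{-x}\,dJ=1$. This property is preserved by $P_v$, and by adding $\mathcal Lf$ for a function $f$ with Gaussian decay. For $\beta>0$ and $\vartheta\in[1,2]$ put

$$h_0=\vartheta\beta\omega,\qquad J_0=p_0\mathsf D_{a_0}*(\mathsf D_0+h_0),$$

with $p_0$ and $a_0$ determined by normalisation.

**Lemma 7.1.** *There are $\beta,\beta_1>0$ such that, for all $\vartheta\in[1,2]$, we have $|a_0|\leqslant1$ and the following holds. Let $v\in[T\sigma_{min}^2,\bar v]$, and let the real measure*

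$$J_1=p_1\mathsf D_{a_1}+p_0\mathsf D_{a_0}*h_0+\varrho$$

*be normalised, with $|p_1-p_0|+|a_1-a_0|+\|\varrho\|_\omega\leqslant\beta_1$. Then $P_vJ_1$ is the measure $Q$ of a triplet in $\mathcal G$ with parameters $v,a_1,p_1$.*

*Proof.* Write $J_1=p_1\mathsf D_{a_1}*(\mathsf D_0+h_1)$, so that $\|h_1-h_0\|_\omega\lesssim\beta_1$. If $\beta_1$ is small compared with $\beta$, then $h_1\geqslant\beta\omega/2$ and $\|h_1\|_\omega\lesssim\beta$.

We take the convolution logarithm, as in decompounding (Buchmann and Grübel 2003):

$$T\mu_1=\sum_{k\geqslant1}\frac{(-1)^{k-1}}kh_1^{*k}.$$

For small $\beta$ the series converges and $\|T\mu_1-h_1\|_\omega\lesssim\beta^2$. Hence $\mu_1\geqslant0$.

We have $e^{T\mathcal F\mu_1}=1+\mathcal Fh_1$ on the strip $|\operatorname{Im}u|\leqslant1$. At $u=0$ and $u=i$, normalisation gives $p_1=e^{-T\|\mu_1\|_1}$ and $a_1=T(\lambda_1-\|\mu_1\|_1)$. With $\sigma^2$ and $\gamma$ defined by (2.1), the latter is the martingale condition.

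Finally, $a_1$, $\lambda_1$ and the relevant norms of $\mu_1$ are $O(\beta)$. By (8.1) below, $\mathbb E[e^{2X_T}]=e^{v+O(\beta)}$. So the triplet lies in $\mathcal G$ for small $\beta$. □

### 7.2 Alternatives with prescribed zeros

Fix $\theta=e^{-6}/(1+\bar v)$. Let $V\geqslant1$ and real numbers $\xi_1,\dots,\xi_n$, not necessarily distinct, satisfy

$$\sum_{j=1}^n\frac1{V^2+\xi_j^2}\leqslant\frac\theta2.\tag{7.1}$$

Write

$$\Omega(x)=e^{\theta V^2}\prod_{j=1}^n\frac{|x^2-\xi_j^2|}{V^2+\xi_j^2}.$$

**Lemma 7.2.** *There is a real polynomial $Y$ such that $\Lambda(z)=e^{-z}Y(z)$ satisfies, for $z\in\mathbb C$ and $x\in\mathbb R$,*

$$|\Lambda(z)|\leqslant\exp\big(|z|-\operatorname{Re}z-\tfrac12(|z|-\theta V^2)^+\big),\qquad|1-\Lambda(-\theta x^2)|\leqslant e^{\theta x^2}\Omega(x).$$

*Proof.* Put $b_j=\theta\xi_j^2$ and $z_0=\theta V^2$. Let $Y$ be the Hermite interpolant of $e^z$ at the nodes $-b_1,\dots,-b_n$. In Newton's form,

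$$Y(z)=\sum_{l<n}c_l\prod_{j\leqslant l}(z+b_j),\qquad e^z-Y(z)=c(z)\prod_{j\leqslant n}(z+b_j),$$

where $c_l$ and $c(z)$ are divided differences of the exponential function. By the Hermite–Genocchi formula, they are positive for real $z$, and $c$ is increasing on $\mathbb R$.

It follows that $|Y(z)|\leqslant Y(|z|)\leqslant e^{|z|}$. For real $z\geqslant z_0$, condition (7.1) gives

$$Y(z)\leqslant Y(z_0)\prod_j\frac{z+b_j}{z_0+b_j}\leqslant e^{z_0+(z-z_0)/2}.$$

This proves the first bound. The second follows from

$$c(-\theta x^2)\leqslant c(z_0)\leqslant e^{z_0}\prod_j(z_0+b_j)^{-1}.\qquad\square$$

**Proposition 7.3.** *Let $\mathcal T_0$ be the triplet with $Q_0=P_{\bar v}J_0$ and $\vartheta=1$. Under (7.1), for each $q$ there is $\mathcal T_1\in\mathcal G$ with*

$$\|q_1-q_0\|\gtrsim V^{-s-k_q},\qquad|F(x)|\leqslant e^{-x^2/(8\bar v)}\,\Omega(x)\quad(x\in\mathbb R).$$

*Proof.* We start from a local perturbation $f$ that changes $q$. We then subtract a smooth correction $f^\sharp$ that creates the zeros.

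*Step 1: the local perturbation.* Write $y=x-a_0$. Let $\eta=bV^{-s-k_q}$, with a small constant $b>0$. Put $v=\bar v-\eta$ if $q=\sigma^2$, and $v=\bar v$ otherwise.

For $q=\lambda$ take $f=\eta\chi(Vy)\kappa(y)$. Then

$$\mathcal Lf=\eta\mathsf D_{a_0}+\varrho,\qquad\|\varrho\|_\omega\lesssim\eta V^{s+1},\qquad\|f\|_1\lesssim\eta V^{-2}.$$

For $q=\gamma$ take $f=p_0\chi(Vy)(\kappa(y-\eta)-\kappa(y))$. Then

$$\mathcal Lf=p_0(\mathsf D_{a_0+\eta}-\mathsf D_{a_0})+\varrho,\qquad\|\varrho\|_\omega\lesssim\eta V^{s+2},\qquad\|f\|_1\lesssim\eta V^{-1}.$$

In both cases $\varrho$ consists of the terms in which $\chi$ is differentiated. These are supported in $1/(2V)\leqslant|y|\leqslant1/V$, away from the kinks.

For $q=\sigma^2$ take

$$f=-p_0\chi(Vy)D(y),\qquad D(y)=(P_\eta\kappa-\kappa)(y)=\frac12\int_0^\eta\phi_\tau(y-\tau/2)\,d\tau.\tag{7.2}$$

Then $\|f\|_1\leqslant\eta$ and

$$\mathcal Lf=p_0(\mathsf D_{a_0}-P_\eta\mathsf D_{a_0})+\varrho,\qquad\varrho=p_0\mathcal L\big[(1-\chi(Vy))D(y)\big].$$

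Whenever $\tau\leqslant\eta\leqslant1/(4V^2)$ and $|y|\geqslant1/(2V)$, we have $|\phi_\tau^{(j)}(y-\tau/2)|\lesssim|y|^{-j-1}e^{-y^2/(8\eta)}$ for $j\leqslant s+2$. Consequently

$$\|\varrho\|_\omega\lesssim\eta V^{s+3}e^{-1/(64V^2\eta)}.\tag{7.3}$$

Also $\|P_\eta h_0-h_0\|_\omega\lesssim\eta$, because $P_\eta h_0-h_0=\frac12\int_0^\eta P_\tau\mathcal Lh_0\,d\tau$.

In these three cases, therefore, $\|\varrho\|_\omega\lesssim b$ and $\|f\|_1\lesssim bV^{-s-3}$.

For $q=\mu$ take $f=bV_1^{-s-2}\chi(y)\cos(V_1y)$, where $V_1=C_1V$ and $C_1$ is a large constant. Then $\|\mathcal Lf\|_\omega\lesssim b$ and $\|\mathcal Lf\|_2\sim bV_1^{-s}$, with constants independent of $C_1$.

In all four cases $f$ is supported in $[-2,2]$.

*Step 2: the correction.* Define $K$ by $\mathcal FK(u)=\Lambda(\theta v^2u^2)$. It is a real polynomial times a Gaussian. Put

$$\varpi(x)=e^{-x^2/(2v)-x/2},\qquad f^\sharp=\varpi^{-1}\cdot\big(K*(\varpi f)\big).$$

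We have

$$P_vf(x)=\phi_v(x-v/2)\int e^{xz/v}\varpi(z)f(z)\,dz,\qquad\int e^{xz/v}K(z)\,dz=\Lambda(-\theta x^2).$$

The first formula also holds for $f^\sharp$. Hence

$$P_v(f-f^\sharp)(x)=\big(1-\Lambda(-\theta x^2)\big)P_vf(x).\tag{7.4}$$

To bound $f^\sharp$, shift the line of Fourier inversion to $w=u-ix/v$, $u\in\mathbb R$. Lemma 7.2 gives

$$|(K*(\varpi f))^{(j)}(x)|\leqslant e^{-x^2/v+2\theta x^2}\int|w|^je^{-\theta(v^2|w|^2-V^2)^+/2}\,|\mathcal F(\varpi f)(w)|\,du.$$

For $j\leqslant s+2$, the factor in front of $|\mathcal F(\varpi f)|$ under the integral has integral $\lesssim V^{j+1}$ and supremum $\lesssim V^j$. Moreover $|\mathcal F(\varpi f)(w)|\lesssim e^{2|x|/v}\|f\|_1$.

The derivatives of $\varpi^{-1}$ up to order $s+2$ are $\lesssim e^{x^2/(2v)+|x|}$, and $2\theta\leqslant1/(4\bar v)$. So a Gaussian decay in $x$ remains, and

$$\|\mathcal Lf^\sharp\|_\omega\lesssim V^{s+3}\|f\|_1\lesssim b\qquad\text{for }q\neq\mu.$$

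For $q=\mu$ we use instead

$$\int|\mathcal F(\varpi f)(w)|\,du\lesssim bV_1^{-s-2}e^{3|x|/v}.$$

This holds uniformly in $V_1$, since the cosine only translates the Fourier transform. It gives $\|\mathcal Lf^\sharp\|_\omega\lesssim b$ and $\|\mathcal Lf^\sharp\|_2\lesssim C_1^{-2}bV_1^{-s}$. We fix $C_1$ so large that $\|\mathcal L(f-f^\sharp)\|_2\gtrsim bV^{-s}$.

*Step 3: the alternative.* Put

$$J_1=P_{\bar v-v}J_0+\mathcal L(f-f^\sharp).$$

For small $b$, Lemma 7.1 shows that $Q_1=P_vJ_1$ belongs to a triplet in $\mathcal G$.

For $q=\lambda,\gamma,\sigma^2$, the parameter $p,a,v$, respectively, has changed by $\eta$, and the other two are unchanged. The separation follows from (2.1). For $q=\mu$ it follows from Proposition 2.1(c).

Finally, $F=\kappa*(Q_1-Q_0)=P_v(f-f^\sharp)$. For small $b$ we have $|P_vf(x)|\leqslant e^{-x^2/(4\bar v)}$. Now (7.4) and Lemma 7.2 give the bound on $F$. □

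### 7.3 Proof of Theorem 4.3(a) and Corollary 4.4

Let $n=M$ and $V^2=2n/\theta$, and let the $\xi_j$ be the zeros of $\pi_n$. Then (7.1) holds. We have

$$\frac{|x+\xi_j|}{V^2+\xi_j^2}\leqslant\frac{e^{|x|/V}}V,\qquad\frac{n|x|}V\leqslant\frac n2+\frac{\theta x^2}4.$$

The alternative of Proposition 7.3 therefore satisfies

$$|F(x)|\leqslant e^{5n/2}V^{-n}|\pi_n(x)|\leqslant n^{-n/2}|\pi_n(x)|.$$

Hence $\sum_jF(x_j)^2/\delta_j^2\leqslant n^{-n}\tau_n^2\leqslant1$, which proves Theorem 4.3(a).

For the lower bound in Corollary 4.4, take $\xi_j=x_j$ and $V^2=2N/\theta$. Then $F$ vanishes at every strike. For the upper bound, apply Theorem 4.1 with $\varepsilon_j=0$ and with nominal levels $\delta_j>0$ so small that $M=N$. □

### 7.4 Proof of Theorem 4.3(b): the term $U^{-s-k_q}$

We apply Proposition 7.3 once for each entry of the minimum in (1.3).

First take $\xi_j=x_j$, so that $F$ vanishes at all strikes. Since

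$$\sum_j(V^2+x_j^2)^{-1}\leqslant2V^{-2}+\pi/(V\Delta),$$

condition (7.1) holds for some $V\sim1/\Delta$. Since $N\leqslant3A/\Delta$, it also holds for some $V\sim\sqrt{A/\Delta}$. This covers the first two entries.

For $\delta>0$, take $n=\lceil L/\log(e+L/A^2)\rceil$, $V^2=2n/\theta$ and $\xi_1=\dots=\xi_n=0$. For $|x|\leqslant A$ we have $x^{2n}e^{-x^2/(16\bar v)}\leqslant\min(A^2,16\bar vn)^n$. By the choice of $\theta$,

$$|F(x)|\leqslant\Big(\frac{e^2\theta x^2}{2n}\Big)^ne^{-x^2/(8\bar v)}\leqslant(e+n/A^2)^{-n}e^{-x^2/(16\bar v)}.$$

The inequality $\log z\leqslant\sqrt z$ gives $e+n/A^2\geqslant(e+L/A^2)^{1/2}$. Hence $(e+n/A^2)^{-2n}\leqslant e^{-L}$, and

$$\sum_jF(x_j)^2/\delta_j^2\lesssim e^{-L}/(\Delta\delta^2)\leqslant1.$$

This covers the third entry. □

### 7.5 Proof of Theorem 4.3(b): the additional terms for $\sigma_{min}=0$

*The term $\zeta$.* We may take $\Delta$ small, since otherwise $U\lesssim1$ and Section 7.4 suffices. The quantity

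$$e^{a_0}=\frac{1+\vartheta\beta\int e^{-x}\omega}{1+\vartheta\beta\int\omega}$$

is strictly increasing in $\vartheta$. So $a_0$ ranges over a fixed non-degenerate interval. Since the strikes are $\Delta$-separated, we can choose $\vartheta$ such that $a_0$ has distance at least $\Delta/2$ from every strike.

Take $f$ from (7.2) with $V=2/\Delta$ and $\eta=\zeta/(256(s+4))$. By (7.3), $\|\varrho\|_\omega\lesssim\eta\Delta$. Put

$$Q_0=P_\eta J_0,\qquad Q_1=Q_0+\mathcal Lf=p_0\mathsf D_{a_0}*(\mathsf D_0+P_\eta h_0)+\varrho.$$

By Lemma 7.1, these measures belong to triplets in $\mathcal G$, with variances $v=\eta$ and $v=0$. Their price difference is $f$, which vanishes at all strikes.

By (2.1), the values of $\sigma^2$ and $\gamma$ differ by $\eta/T$ and $\eta/(2T)$. Furthermore, $(P_\eta\omega-\omega)/\eta\to\mathcal L\omega/2\neq0$ in $L^2$ as $\eta\to0$. Hence $\|\mu_1-\mu_0\|_2\sim\|h_1-h_0\|_2\gtrsim\eta$.

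*The term $e^{-\alpha A}$.* Put $w=e^{-A/(s+1)}$ and $y=(x-A-2)/w$. Take $\sigma=0$ and

$$\mu_0=bw^s\chi(y),\qquad\mu_1=\mu_0+b^2w^{s+2}\mathcal L[\chi(2y)],$$

where $\mathcal L$ acts in $x$. The drifts are given by the martingale condition. For a small constant $b$, both densities are non-negative, their derivatives up to order $s$ are $O(b)$, and $\int e^x\mu_i\lesssim b$. So both triplets lie in $\mathcal G$.

The difference $\mu_1-\mu_0$ integrates the functions $1$ and $e^{-x}$ to zero. The triplets therefore share $p$ and $a$, and $|a|\leqslant1$ for small $b$. Thus $Q_1-Q_0$ is carried by $[A,\infty)$. Both $Q_i$ are normalised, so for $x\leqslant A$,

$$F(x)=\int(1-e^{x-z})\,(Q_1-Q_0)(dz)=0.$$

Since $\|\mu_1-\mu_0\|_2\sim w^{s+1/2}=e^{-\alpha A}$, the proof is complete. □

## 8 Appendix

### 8.1 Proof of Proposition 2.1

(a) We have $|\kappa'|\leqslant1$ and $\kappa''=\mathsf D_0-e^x\mathbf 1_{\{x<0\}}$.

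(b) The bounds on $a$ and $m$ follow from their definitions. By the martingale condition,

$$\mathbb E[e^{2X_T}]=\exp\Big(v+T\int(e^x-1)^2\nu(x)\,dx\Big).\tag{8.1}$$

Together with $\lambda\leqslant R$, this gives $\int e^{|x|}\mu\lesssim1$, and in particular $p\sim1$. The derivatives of $\mu$ of order less than $s$ are bounded by Sobolev's inequality. These bounds pass to $h$, which is the convolution of $\mu$ with a measure whose $e^{|x|}$-moment is uniformly bounded.

(c) The identity $1+\mathcal Fh=e^{T\mathcal F\mu}$ gives $\|h_1-h_0\|_2\lesssim\|\mu_1-\mu_0\|_2$.

For the converse we may assume that $\|h_1-h_0\|_2$ is below a small constant. By the exponential moment bound, $\|h_1-h_0\|_1$ is then small too. Hence $|e^{T\mathcal F(\mu_1-\mu_0)}-1|\leqslant\frac12$ on $\mathbb R$. The exponent is continuous and vanishes at infinity, so it is the principal logarithm. Therefore $|\mathcal F(\mu_1-\mu_0)|\lesssim|\mathcal F(h_1-h_0)|$, and Plancherel's identity applies.

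(d) On an interval $I$ of length $w$, Taylor's formula and the equivalence of norms on polynomials of degree less than $s$ give

$$\|f\|_{L^\infty(I)}\lesssim w^{-1}\|f\|_{L^1(I)}+w^s\|f^{(s)}\|_\infty.$$

With $w=e^{-B/(s+1)}$ we get $|f(x)|\lesssim e^{-Bs/(s+1)}$ for $|x|>B$. Multiplying by $\int_{|x|>B}|f|\lesssim e^{-B}$ gives the claim. □

### 8.2 Proof of Lemma 6.1

Let $I=(\frac1{16},\frac18)$, and choose a sequence $(w_l)$ in $C_c^\infty(I)$ that is dense in $L^1(I)$. Write $\Psi(t)=p_1e^{imt-vt^2/2}-p_0$, and let $d$ be the right-hand side in the lemma.

Suppose the lemma fails. Then for every $n$ there are parameters with $d>0$ and $|\int w_l\Psi|\leqslant d/n$ for all $l\leqslant n$. The functions $\Psi/d$ are uniformly bounded on $I$, so they tend to zero weak* in $L^\infty(I)$.

Along a subsequence, $p_0$ and $p_1$ have positive limits and one of the following holds.

- $|m|+v\to\infty$. Then $e^{imt-vt^2/2}\to0$ weak*, by uniform decay or by the Riemann–Lebesgue lemma. As $d\leqslant3$, the functions $\Psi/d$ have a non-zero constant as a limit point.
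- All parameters converge and $d$ has a positive limit. Then $\Psi/d$ converges uniformly to an analytic function that is not identically zero.
- $d\to0$. By Taylor's formula, a further subsequence of $\Psi/d$ converges uniformly to $c_0+p(ic_1t-c_2t^2/2)$, with $p>0$ and $|c_0|+|c_1|+|c_2|=1$.

Each case contradicts weak* convergence to zero. □
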